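# Duality Gaps and Doubly Optimal Points for Symmetric Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** Cone Optimization, Duality Gap, Semidefinite Programming, Minimal Faces, Matrix Completion, Threshold Graphs.

**AMS subject classifications:** 90C46, 90C22, 15A83, 05C75

### Abstract

A cone program and its dual can both be feasible and still have different optimal values. Under a hypothesis on the recession faces, Tunçel and Wolkowicz produced such finite gaps by making one nonzero point of the cone optimal for both programs. We ask whether a constraint map can admit a finite gap without admitting such a *doubly optimal* point.

For symmetric cones, which include those of semidefinite and second order cone programming, we prove that it cannot. Hence every map that admits a finite gap admits one with both values attained, and the largest finite gap over feasible points in the unit ball is exactly 0 or 1. The proof rests on a linear-algebraic criterion involving the primal and dual minimal representations.

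We use the criterion to classify two families of semidefinite constraint maps. A map that fixes a pattern of entries admits a finite gap if and only if its graph contains a certain configuration of a path and an antipath, and this can be tested in polynomial time. Among the maps on $n\times n$ matrices whose two recession cones are faces, exactly $2^n$ congruence classes admit no finite gap. They are given by the symmetric Young diagrams.

## 1 Introduction

We consider the dual pair of cone programs

$$v_P:=\sup_y\{\langle b,y\rangle : c-\mathcal A^*y\in K\},\tag{$\mathbb P$}$$

$$v_D:=\inf_x\{\langle c,x\rangle:\mathcal Ax=b,\ x\in K\},\tag{$\mathbb D$}$$

where $\mathcal A$ is a linear map on a Euclidean space $\mathbb E$ and $K=K^*\subseteq\mathbb E$ is a symmetric (self-dual and homogeneous) cone. The main example is the cone $\mathbb S^n_+$ of semidefinite programming, SDP.

We fix $\mathcal A$ and vary the data $b,c$. Call the nullspace $\mathcal L:=\mathcal N(\mathcal A)$ *gap-free* if $v_P=v_D$ whenever both programs are feasible. Thus we study finite gaps only. Infinite gaps and unattained values are allowed for a gap-free subspace.

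A finite gap arises in a particularly simple way when some $d\neq0$ is both an optimal slack of $(\mathbb P)$ and an optimal solution of $(\mathbb D)$. The gap is then $\|d\|^2$, and we call $d$ *doubly optimal*. This looks like a rare coincidence. Our main result, Theorem 3.3, is that it occurs for every subspace that is not gap-free.

### 1.1 Background and Motivation

Tunçel and Wolkowicz [14] related finite gaps to the minimal faces $f_P^0,f_D^0$ of the homogeneous programs. They call this pair a *strict* complementarity partition if the faces are conjugate. For self-dual cones, their Theorem 4.14 gives a doubly optimal point when the partition is not strict and $(f_P^0)^c\cap(f_D^0)^c$ is a ray. Their Example 4.9 shows that gaps also occur when the partition is strict, and there the optimal primal and dual points differ. This suggests asking whether doubly optimal points account only for a special kind of gap.

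Other work on duality for all data treats related properties. Schurr, Tits and O'Leary [12] characterize the maps with $v_P=v_D$ for all data, including infeasible data. Pataki [9] characterizes the semidefinite systems for which some objective gives either a gap or an unattained dual value, without separating these two failures. In [10] he gives a normal form for two-variable SDPs with a positive gap. Cones that admit no finite gap for any map are studied in [13, 15, 7].

For maps that fix a pattern of entries, Drusvyatskiy, Pataki and Wolkowicz [4, Theorem 3.1] show that $\mathcal A(\mathbb S^n_+)$ is closed exactly when no edge joins a looped vertex to an unlooped one. This is sufficient for $\mathcal L$ to be gap-free, but far from necessary. Every pattern has a strict partition, so [14, Theorem 4.14] never applies. To our knowledge, the gap-free patterns have not been determined before.

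Our main tool is the facial reduction of Borwein and Wolkowicz [1], applied to both programs. Recovering feasible points by adding large multiples of reducing directions is a known device; see [8, 11]. What we add is a condition under which the reducing directions of each program can be used inside the minimal face of the other. When the condition fails, it yields a doubly optimal point.

### 1.2 Outline

Section 2 contains the preliminaries. The equivalence between finite gaps and doubly optimal points is Theorem 3.3, and the zero–one law is Corollary 3.4. Section 4 has the two classifications for SDP: patterns in Theorem 4.4, and subspaces whose recession cones are faces in Theorem 4.7. We conclude in Section 5.

## 2 Notation and Preliminary Results

We write $F\trianglelefteq K$ for a nonempty face, $F^c:=K\cap F^\perp$ for its conjugate, and $\pi_F$ for the orthogonal projection onto $\operatorname{span}F$. For a subspace $R\subseteq\mathbb R^n$, the face $\mathbb S_+(R)$ consists of the positive semidefinite matrices with range in $R$, and $\Pi_R$ is the orthogonal projector onto $R$. We put $E_{ii}:=e_ie_i^T$, and $E_{ij}:=e_ie_j^T+e_je_i^T$ for $i\ne j$.

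### 2.1 Subspace Form

Suppose that both programs are feasible. Choose a feasible slack $\tilde s$ of $(\mathbb P)$ and a feasible point $\tilde x$ of $(\mathbb D)$. The feasible slacks and the feasible points form the sets

$$\mathcal F_P(\tilde s):=(\tilde s+\mathcal L^\perp)\cap K,\qquad \mathcal F_D(\tilde x):=(\tilde x+\mathcal L)\cap K.$$

Every pair $\tilde s,\tilde x\in K$ arises in this way, with $c=\tilde s$ and $b=\mathcal A\tilde x$. Up to signs and constants, $(\mathbb P)$ minimizes $\langle s,\tilde x\rangle$ over $\mathcal F_P(\tilde s)$, and $(\mathbb D)$ minimizes $\langle\tilde s,x\rangle$ over $\mathcal F_D(\tilde x)$. Moreover,

$$\operatorname{gap}(\tilde s,\tilde x):=v_D-v_P=\inf\{\langle s,x\rangle: s\in\mathcal F_P(\tilde s),\ x\in\mathcal F_D(\tilde x)\}.\tag{2.1}$$

The gap is zero if either feasible set meets $\operatorname{int}K$ (Slater's condition).

A point $0\ne d\in K$ is doubly optimal precisely when

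$$\langle w,d\rangle\ge\|d\|^2\quad\text{for all }w\in\mathcal F_P(d)\cup\mathcal F_D(d).\tag{2.2}$$

Equivalently, $d$ is the point of least norm in both $\mathcal F_P(d)$ and $\mathcal F_D(d)$.

### 2.2 Facial Properties

We use the following standard properties of symmetric cones; see [5, Chapters III and IV].

**Properties 2.1** *Let $F,H\trianglelefteq K$.*

1. *$F^{cc}=F$, and $F$ is self-dual in its span. In particular, each $z\in\operatorname{span}F$ can be written $z=z_+-z_-$ with $z_\pm\in F$ and $\langle z_+,z_-\rangle=0$. Also, $z\in\operatorname{relint}F$ if and only if $\langle z,g\rangle>0$ for all $0\neq g\in F$.*
2. *If $F^c\perp H^c$ (equivalently $F^c\subseteq H$, equivalently $H^c\subseteq F$), then $\pi_F\pi_H=\pi_H\pi_F=\pi_{F\cap H}$.*

In part 2, the idempotents of $F^c$ and $H^c$ are orthogonal. One Peirce decomposition therefore diagonalizes both projections. For $\mathbb S^n_+$, the two faces become principal blocks after an orthogonal change of basis.

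### 2.3 Minimal Faces and Minimal Subspaces

The minimal faces are $f_P(\tilde s):=\operatorname{face}\mathcal F_P(\tilde s)$ and $f_D(\tilde x):=\operatorname{face}\mathcal F_D(\tilde x)$. We put $f_P^0:=f_P(0)$ and $f_D^0:=f_D(0)$. A face is *primal minimal* (*dual minimal*) if it equals some $f_P(\tilde s)$ (some $f_D(\tilde x)$). The next two lemmas are known; compare [4, Theorem 4.1] and [1].

**Lemma 2.2** *A face $F$ is primal minimal if and only if $(\operatorname{span}F+\mathcal L^\perp)\cap K=F$. The dual statement holds with $\mathcal L$ in place of $\mathcal L^\perp$.*

**Proof.** If the equality holds, then $F=f_P(\tilde s)$ for every $\tilde s\in\operatorname{relint}F$.

Conversely, let $F=f_P(\tilde s)$, where we may take $\tilde s\in\operatorname{relint}F$. Let $f+\ell\in K$ with $f\in\operatorname{span}F$ and $\ell\in\mathcal L^\perp$. For small $\epsilon>0$, the point $\tilde s+\epsilon\ell=(\tilde s-\epsilon f)+\epsilon(f+\ell)$ is feasible, so it lies in $F$. Both summands lie in $K$, and hence $f+\ell\in F$. ■

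**Lemma 2.3** *For $\tilde s,\tilde x\in K$ there are chains*

$$K=F_0\supset\dots\supset F_p=f_P(\tilde s),\qquad K=H_0\supset\dots\supset H_q=f_D(\tilde x)$$

*of primal minimal and dual minimal faces, respectively, such that*

$$\begin{aligned}F_i&=F_{i-1}\cap\phi_i^\perp,&\phi_i&\in F_{i-1},&\phi_i&\perp\mathcal L^\perp\cap\operatorname{span}F_{i-1},\\ H_j&=H_{j-1}\cap\psi_j^\perp,&\psi_j&\in H_{j-1},&\psi_j&\perp\mathcal L\cap\operatorname{span}H_{j-1}.\end{aligned}\tag{2.3}$$

**Proof.** Suppose that $F_{i-1}$ is primal minimal and properly contains $f_P(\tilde s)$. The affine set $\tilde s+(\mathcal L^\perp\cap\operatorname{span}F_{i-1})$ meets $F_{i-1}$ but misses its relative interior. Separation in $\operatorname{span}F_{i-1}$ gives $0\neq\phi_i\in F_{i-1}$ orthogonal to this set. Then $F_i:=F_{i-1}\cap\phi_i^\perp$ is a smaller face containing $f_P(\tilde s)$.

Let $f+\ell\in K$ with $f\in\operatorname{span}F_i$ and $\ell\in\mathcal L^\perp$. Then $f+\ell\in F_{i-1}$, so $\ell\in\operatorname{span}F_{i-1}$ and $\langle\phi_i,f+\ell\rangle=0$. Thus $F_i$ is primal minimal. The dual chain is obtained in the same way. ■

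The *minimal subspaces* of [14] are $\mathcal L^\perp\cap\operatorname{span}f_P$ and $\mathcal L\cap\operatorname{span}f_D$. We are interested in the directions common to the two faces that are orthogonal to both of these subspaces.

**Definition 2.4** *The* defect space *of $F,H\trianglelefteq K$ is*

$$Z(F,H):=\{z\in\operatorname{span}(F\cap H):\ z\perp\mathcal L^\perp\cap\operatorname{span}F,\ \ z\perp\mathcal L\cap\operatorname{span}H\}.$$

**Lemma 2.5** *Suppose that $F^c\perp H^c$. Put $W:=F\cap H$ and*

$$N_P:=\pi_W(\mathcal L^\perp\cap\operatorname{span}F),\qquad N_D:=\pi_W(\mathcal L\cap\operatorname{span}H).$$

*Then, for $s\in\operatorname{span}F$ and $x\in\operatorname{span}H$,*

$$\pi_Hs=\pi_Ws,\qquad\pi_Fx=\pi_Wx,\qquad\langle s,x\rangle=\langle\pi_Ws,\pi_Wx\rangle.\tag{2.4}$$

*Moreover, $\operatorname{span}W=N_P\oplus N_D\oplus Z(F,H)$ is an orthogonal decomposition.*

**Proof.** Properties 2.1, part 2, gives (2.4), and (2.4) gives $N_P\perp N_D$. By definition, $Z(F,H)$ is the orthogonal complement of $N_P+N_D$ in $\operatorname{span}W$. ■

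## 3 Duality Gaps and Doubly Optimal Points

### 3.1 Nonzero Defect

**Proposition 3.1** *Let $F$ be primal minimal, $H$ dual minimal, and $0\neq z\in Z(F,H)$. Write $z=z_+-z_-$ with orthogonal $z_\pm\in F\cap H$. Then each nonzero member of $\{z_+,z_-\}$ is doubly optimal.*

**Proof.** Replacing $z$ by $-z$ if necessary, it suffices to treat $d:=z_+\neq0$. Let $s\in\mathcal F_P(d)$. Since $d\in F$, Lemma 2.2 gives $s\in F$. Thus $s-d\in\mathcal L^\perp\cap\operatorname{span}F$, which is orthogonal to $z$. Therefore

$$\langle s,d\rangle=\langle s,z\rangle+\langle s,z_-\rangle\ge\langle s,z\rangle=\langle d,z\rangle=\|d\|^2.$$

The same argument applies to $\mathcal F_D(d)$, so (2.2) holds. ■

### 3.2 Zero Defect

**Proposition 3.2** *Let $\tilde s,\tilde x\in K$, with chains as in Lemma 2.3. Suppose that $Z(F_i,H_j)=\{0\}$ for all $i,j$. Then:*

1. *$F_i^c\perp H_j^c$ for all $i,j$;*
2. *$\operatorname{gap}(\tilde s,\tilde x)=0$.*

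**Proof.**

1. We use induction on $i+j$. If $i=0$ or $j=0$, one of the conjugate faces is $\{0\}$. So let $i,j\geq1$, and choose $\alpha\in\operatorname{relint}F_{i-1}^c$ and $\beta\in\operatorname{relint}H_{j-1}^c$. Since $F_i=K\cap(\alpha+\phi_i)^\perp$, we have $F_i^c=\operatorname{face}(\alpha+\phi_i)$. Likewise $H_j^c=\operatorname{face}(\beta+\psi_j)$. It therefore suffices to prove $\langle\alpha+\phi_i,\beta+\psi_j\rangle=0$.

   By induction, $F_{i-1}^c\perp H_j^c$ and $F_i^c\perp H_{j-1}^c$. Hence all terms vanish except possibly $\langle\phi_i,\psi_j\rangle$. The same relations give $\phi_i\in F_i^c\subseteq H_{j-1}$ and $\psi_j\in H_j^c\subseteq F_{i-1}$. So both points lie in $F_{i-1}\cap H_{j-1}$.

   By induction, Lemma 2.5 applies to the pair $(F_{i-1},H_{j-1})$. From (2.3) we have $\phi_i\perp N_P$ and $\psi_j\perp N_D$. The defect is zero, so $\phi_i\in N_D$, and $\langle\phi_i,\psi_j\rangle=0$.

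2. By part 1, Lemma 2.5 applies to every pair $(F_i,H_j)$. Put $F:=F_p$, $H:=H_q$, $W_j:=F\cap H_j$ and $W:=W_q$.

   *Lifting.* We claim that if $s\in\operatorname{span}F$ and $\pi_Ws\in\operatorname{relint}W$, then

   $$s+\ell\in F\ \text{ and }\ \pi_W\ell=0,\quad\text{for some }\ell\in\mathcal L^\perp\cap\operatorname{span}F.\tag{3.1}$$

   Suppose that $j\ge1$ and $\pi_{W_j}s\in\operatorname{relint}W_j$. Since $\psi_j\in H_j^c\subseteq F$, we have $\psi_j\in W_{j-1}$. For the pair $(F,H_{j-1})$, the point $\psi_j$ is orthogonal to $N_D$ and so lies in $N_P$. That is,

   $$\psi_j=\pi_{W_{j-1}}\ell_j\quad\text{for some }\ell_j\in\mathcal L^\perp\cap\operatorname{span}F.$$

   In particular, $\pi_W\ell_j=\pi_W\psi_j=0$. For a unit vector $g\in W_{j-1}$,

   $$\langle s+t\ell_j,g\rangle=\langle s,g\rangle+t\langle\psi_j,g\rangle.$$

   Here $\langle\psi_j,g\rangle\ge0$. If equality holds, then $g\in W_j$ and $\langle s,g\rangle>0$. By compactness, for large $t$ the displayed quantity is positive for all such $g$. Hence $\pi_{W_{j-1}}(s+t\ell_j)\in\operatorname{relint}W_{j-1}$. Repeating this step for $j=q,\dots,1$ proves (3.1), because $W_0=F$. The symmetric argument, using the $\phi_i$, proves the analogue of (3.1) for $H$ and $\mathcal L$.

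   *The reduced pair.* We may replace $\tilde s,\tilde x$ by feasible points in $\operatorname{relint}F$ and $\operatorname{relint}H$. Their projections onto $\operatorname{span}W$ then lie in $\operatorname{relint}W$. For the pair $(F,H)$, the subspaces $N_P,N_D$ are orthogonal complements in $\operatorname{span}W$. So

   $$(\pi_W\tilde s+N_P)\cap W,\qquad(\pi_W\tilde x+N_D)\cap W$$

   are the feasible sets of a dual pair over the self-dual cone $W$. Both satisfy Slater's condition. Given $\epsilon>0$, they therefore contain points $\bar s,\bar x$ with $\langle\bar s,\bar x\rangle<\epsilon$. After a small move towards $\pi_W\tilde s$ and $\pi_W\tilde x$, we may assume $\bar s,\bar x\in\operatorname{relint}W$.

   Now $\bar s$ is the projection of a point of $\tilde s+(\mathcal L^\perp\cap\operatorname{span}F)$. By (3.1), it is also the projection of some $s\in\mathcal F_P(\tilde s)$. Similarly $\bar x=\pi_Wx$ for some $x\in\mathcal F_D(\tilde x)$. By (2.4), $\langle s,x\rangle=\langle\bar s,\bar x\rangle<\epsilon$. The result follows from (2.1). ■

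### 3.3 The Characterization and a Zero–One Law

**Theorem 3.3** *Let $K$ be a symmetric cone and $\mathcal L$ a subspace. The following are equivalent.*

1. *Some data $b,c$ give a finite positive duality gap.*
2. *$Z(F,H)\neq\{0\}$ for some primal minimal face $F$ and some dual minimal face $H$.*
3. *There is a doubly optimal point.*

**Proof.** Proposition 3.2 shows that 1 implies 2, and Proposition 3.1 shows that 2 implies 3. A doubly optimal $d$ has $\operatorname{gap}(d,d)=\|d\|^2>0$, so 3 implies 1. ■

Given an instance with a gap and its two facial reduction chains, the proof finds $d$ explicitly. One computes the subspaces $Z(F_i,H_j)$ and then takes one spectral decomposition.

**Corollary 3.4** *For a symmetric cone $K$,*

$$\max\{\operatorname{gap}(s,x):s,x\in K,\ \|s\|\le1,\ \|x\|\le1\}=\begin{cases}0&\text{if }\mathcal L\text{ is gap-free},\\1&\text{otherwise}.\end{cases}$$

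*In the second case, the maximum is reached by data for which both optimal values are attained.*

**Proof.** By (2.1), $\operatorname{gap}(s,x)\le\langle s,x\rangle\le1$. Doubly optimal points can be scaled by (2.2), so we may take one of unit norm. ■

We record a by-product for use in Section 4.3; compare [14, Theorem 4.14].

**Corollary 3.5** *If $K$ is symmetric and $\mathcal L$ is gap-free, then $(f_P^0)^c=f_D^0$.*

**Proof.** All defects of minimal faces vanish by Theorem 3.3. Proposition 3.2, part 1, with $\tilde s=\tilde x=0$, gives $(f_P^0)^c\subseteq f_D^0$. The reverse inclusion follows from $\mathcal L\perp\mathcal L^\perp$. ■

**Example 3.6** In [14, Example 4.9], $K=\mathbb S^5_+$ and

$$\mathcal L^\perp=\operatorname{span}\{E_{11},\,E_{22},\,E_{34},\,E_{13}+E_{45}+E_{55}\}.$$

The partition is strict. The face $F=\mathbb S_+(e_3^\perp)$ is primal minimal, the face $H=\mathbb S_+(e_1^\perp)$ is dual minimal, and $E_{45}+E_{55}\in Z(F,H)$. Hence $ww^T$ is doubly optimal for $w=e_4+\frac{1+\sqrt5}2e_5$. ■

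**Remark 3.7** The zero–one law can fail without self-duality. Take $\mathbb S^3_+$ and $\mathcal L^\perp=\operatorname{span}\{E_{11},E_{22}+E_{13}\}$. Slater's condition fails on both sides only if $s_{33}=x_{11}=0$. In that case $\operatorname{gap}(s,x)\le s_{22}x_{22}$, with equality for $s=x=E_{22}$.

Now fix $\tau\ge0$ and apply the map $s\mapsto s+\tau s_{22}E_{11}$ to the primal cone and subspace. Apply its inverse adjoint $x\mapsto x-\tau x_{11}E_{22}$ to the dual ones. Gaps are unchanged, but the largest gap over feasible points in the unit ball becomes $(1+\tau^2)^{-1/2}$.

## 4 Gap-Free Subspaces for SDP

Throughout this section $K=\mathbb S^n_+$.

### 4.1 Block Subspaces

Partition $\{1,\dots,n\}$ into $U$ and $V$. Suppose that, for subspaces $P\subseteq\mathbb S^U$, $M\subseteq\mathbb R^{U\times V}$ and $Q\subseteq\mathbb S^V$,

$$\mathcal L^\perp=\begin{bmatrix}P&M\\M^T&Q\end{bmatrix},\qquad\text{so that}\qquad\mathcal L=\begin{bmatrix}P^\perp&M^\perp\\(M^\perp)^T&Q^\perp\end{bmatrix}.\tag{4.1}$$

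Here the three blocks vary independently.

**Lemma 4.1** *Assume (4.1). Let $R\subseteq\mathbb R^U$ and $T\subseteq\mathbb R^V$ be subspaces, and put $F:=\mathbb S_+(\mathbb R^U\oplus T)$ and $H:=\mathbb S_+(R\oplus\mathbb R^V)$. Then*

$$Z(F,H)=\left\{\begin{bmatrix}0&\zeta\\\zeta^T&0\end{bmatrix}:\ \zeta\in(\Pi_RM)\cap(M^\perp\Pi_T)\right\}.$$

**Proof.** We have $F\cap H=\mathbb S_+(R\oplus T)$. Let $z\in Z(F,H)$, and regard its blocks as $n\times n$ matrices by padding with zeros. The block $z_{UU}$ is orthogonal to $P\subseteq\mathcal L^\perp\cap\operatorname{span}F$ and has range in $R$. So it lies in $\mathcal L\cap\operatorname{span}H$. It is therefore orthogonal to $z$, which gives $z_{UU}=0$. Similarly $z_{VV}=0$.

The remaining conditions on $\zeta=z_{UV}$ are

$$\zeta=\Pi_R\zeta\Pi_T,\qquad\zeta\perp\{m\in M:m=m\Pi_T\},\qquad\zeta\perp\{m\in M^\perp:m=\Pi_Rm\}.$$

The second condition says that $\zeta\in M^\perp+\{m:m\Pi_T=0\}$. Given the first, this is equivalent to $\zeta\in M^\perp\Pi_T$. Likewise the third is equivalent to $\zeta\in\Pi_RM$. Conversely, these two memberships imply the first condition. ■

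### 4.2 Patterns of Specified Entries

Let $G$ be a graph on $\{1,\dots,n\}$, with loops allowed and counted as edges. Put

$$\mathcal L^\perp=\operatorname{span}\{E_{ij}:ij\text{ is an edge of }G\}.$$

Then $(\mathbb D)$ minimizes a linear function over the positive semidefinite completions of a partial matrix with pattern $G$. The slacks of $(\mathbb P)$ are completions for the complement $\overline G$, in which loops are also complemented.

Let $U$ be the set of looped vertices of $G$ and $V$ the set of the others. Then (4.1) holds, and the partition is strict, since $\sum_{u\in U}E_{uu}\in\mathcal L^\perp$ and $\sum_{v\in V}E_{vv}\in\mathcal L$. As in [2], a set is *anticonnected* if it is connected in $\overline G$, and an *antipath* is a path in $\overline G$.

**Definition 4.2** *An* obstruction *is a pair of nonempty sets $A\subseteq U$, $B\subseteq V$ such that $A$ is connected, $B$ is anticonnected, every vertex of $B$ has a neighbour in $A$, and every vertex of $A$ has a non-neighbour in $B$.*

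Let $\Gamma$ be a graph on a set $I$. Call a subspace $R\subseteq\mathbb R^I$ *saturated for $\Gamma$* if the following holds: whenever $x\succeq0$ agrees on the edges of $\Gamma$ with a symmetric matrix whose range lies in $R$, the range of $x$ lies in $R$. By Lemma 2.2, the dual minimal faces correspond to the subspaces saturated for $G$. The primal minimal faces correspond to those saturated for $\overline G$.

**Lemma 4.3** *Let $R$ be saturated for $\Gamma$, and let $J\subseteq I$.*

1. *$R\cap\mathbb R^J$ is saturated for the induced subgraph $\Gamma[J]$.*
2. *If $J$ is a component of $\Gamma$, then the coordinate projection onto $\mathbb R^J$ maps $R$ into $R$.*
3. *If $i$ has no loop in $\Gamma$, then $e_i\in R$.*

**Proof.** For part 1, pad both matrices in the definition with zeros. They then agree on all edges of $\Gamma$. For part 2, write $r\in R$ as $r'+r''$, with supports in $J$ and $I\setminus J$. The matrix $r'r'^T+r''r''^T\succeq0$ agrees with $rr^T$ on the edges, so $r'\in R$. For part 3, $E_{ii}$ agrees with $0$ on the edges. ■

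**Theorem 4.4** *For a pattern $G$, the following are equivalent.*

1. *Some data give a finite positive duality gap.*
2. *$G$ has an obstruction.*
3. *There are an induced path $u_1,\dots,u_k$ in $U$ and an induced antipath $v_1,\dots,v_l$ in $V$, with $k,l\ge2$, such that:*
   - *the only neighbour of $v_1$ on the path is $u_1$, and that of $v_l$ is $u_k$;*
   - *the only non-neighbour of $u_1$ on the antipath is $v_l$, and that of $u_k$ is $v_1$.*
4. *$\mathbf 1_I\mathbf 1_I^T$ is doubly optimal for some nonempty vertex set $I$, where $\mathbf 1_I$ is the indicator vector.*

*These conditions can be decided, and a set $I$ found when they hold, in time $O(n^4)$.*

**Proof.** *(2 implies 4.)* Let $(A,B)$ be an obstruction. Put $I:=A\cup B$ and $d:=\mathbf 1_I\mathbf 1_I^T$. Let $x\in\mathcal F_D(d)$ be the Gram matrix of vectors $g_i$. For $u\in A$ the $g_u$ are unit vectors, and adjacent ones have inner product $1$. Since $A$ is connected, they all equal one vector $g$. Each $v\in B$ has a neighbour in $A$, so $\langle g_v,g\rangle=1$. Hence

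$$\langle x,d\rangle=\Big\|\sum_{i\in I}g_i\Big\|^2\ge\Big\langle\sum_{i\in I}g_i,\,g\Big\rangle^2=|I|^2=\|d\|^2.$$

The same argument in $\overline G$, with $A$ and $B$ exchanged, applies to $\mathcal F_P(d)$.

*(4 implies 1.)* This is immediate.

*(1 implies 2.)* For $A\subseteq U$ and $B\subseteq V$, define a *witness on $(A,B)$* to consist of:

- a subspace $R\subseteq\mathbb R^A$ saturated for $G[A]$;
- a subspace $T\subseteq\mathbb R^B$ saturated for $\overline G[B]$;
- matrices $m,m'\in\mathbb R^{A\times B}$, supported on the edges and on the non-edges respectively, with

$$\zeta:=\Pi_Rm=m'\Pi_T\neq0.$$

Theorem 3.3 gives minimal faces $F,H$ with nonzero defect. By Lemma 4.3, parts 1 and 3, they have the form in Lemma 4.1, with $R$ and $T$ saturated. So there is a witness on $(U,V)$. Choose $(A,B)$ carrying a witness, with $|A|+|B|$ minimum.

Suppose that $A'$ is a proper subset of $A$, and let $\zeta'$ be the submatrix of $\zeta$ with rows in $A'$. Suppose also that $\zeta'\neq0$ and that its columns lie in $R':=R\cap\mathbb R^{A'}$. Since $\Pi_{R'}\Pi_R=\Pi_{R'}$, we have

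$$\zeta'=\Pi_{R'}\zeta=\Pi_{R'}\,m[A',B],\qquad\zeta'=m'[A',B]\,\Pi_T.$$

By Lemma 4.3, part 1, this is a witness on $(A',B)$, contrary to minimality.

Such a set $A'$ exists if $\zeta$ has a zero row, by deleting that row. It also exists if $G[A]$ is disconnected: take a component on which $\zeta$ is nonzero and use Lemma 4.3, part 2. Thus $A$ is connected and $\zeta$ has no zero row. Since $\zeta=m'\Pi_T$, the matrix $m'$ has no zero row either. So every vertex of $A$ has a non-neighbour in $B$.

Transposing and passing to $\overline G$ shows that $B$ is anticonnected and that each of its vertices has a neighbour in $A$. Hence $(A,B)$ is an obstruction.

*(3 implies 2.)* The path and the antipath form an obstruction. Indeed, each $v_j$ is adjacent to $u_1$ or $u_k$, and each $u_i$ is nonadjacent to $v_1$ or $v_l$.

*(2 implies 3.)* Take an obstruction with $|A|+|B|$ minimum. The definition rules out $|A|=1$ and $|B|=1$. Let $A_0$ and $B_0$ be the sets of non-cut vertices of $G[A]$ and $\overline G[B]$. By minimality, each $u\in A_0$ is the only neighbour in $A$ of some $\beta(u)\in B$. Each $v\in B_0$ is the only non-neighbour in $B$ of some $\alpha(v)\in A$. The maps $\alpha$ and $\beta$ are injective.

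For $u\in A_0$ and $v\in B_0$, the vertices $\alpha(v)$ and $\beta(u)$ are adjacent if and only if $\alpha(v)=u$. They are nonadjacent if and only if $\beta(u)=v$. So exactly one of these two equations holds. For fixed $v$, each equation has at most one solution $u$, and hence $|A_0|\le2$. Similarly $|B_0|\le2$.

A connected graph on at least two vertices with at most two non-cut vertices is a path. So $A$ is an induced path with ends $u_1,u_k$, and $B$ is an induced antipath with ends $v_1,v_l$. We can label the ends so that $\beta(u_1)=v_1$ and $\alpha(v_1)=u_k$. The alternative for $v_l$ then gives $\alpha(v_l)=u_1$ and $\beta(u_k)=v_l$. This is condition 3.

*(Recognition.)* Start from $(U,V)$, and apply to each current pair $(A,B)$ the first applicable rule:

- (a) If $A$ or $B$ is empty, discard the pair.
- (b) If $G[A]$ is disconnected, replace the pair by the pairs $(A_i,B)$ for its components $A_i$. Otherwise, if $\overline G[B]$ is disconnected, split $B$ in the same way.
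- (c) If a vertex of $A$ has no non-neighbour in $B$, or a vertex of $B$ has no neighbour in $A$, delete that vertex from the pair.
- (d) Output $(A,B)$, which is an obstruction.

Under (b) and (c), any obstruction contained in $(A,B)$ is contained in one of the new pairs. So the procedure finds an obstruction if there is one. The nonempty sets $A\times B$ that occur are distinct, and any two are nested or disjoint. There are therefore at most $2|U||V|$ of them, and each takes time $O(n^2)$. ■

**Example 4.5** The smallest patterns with a gap have four vertices. One is

$$\mathcal L^\perp=\operatorname{span}\{E_{11},E_{22},E_{12},E_{13},E_{24}\}.$$

With $c$ the all-ones matrix and $b=\mathcal Ac$, we get $v_P=0$ and $v_D=16$.

More generally, take a path on $k+2\geq4$ vertices with loops at exactly its $k$ interior vertices. This pattern has an obstruction, while none of its proper induced subgraphs does. So the gap-free patterns are closed under taking induced subgraphs, but are not described by finitely many forbidden ones. ■

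### 4.3 Recession Cones that are Faces

We now allow arbitrary linear constraints, but assume that the recession cones $\mathcal L^\perp\cap K$ and $\mathcal L\cap K$ are themselves faces of $K$. This includes the subspaces $\mathcal L=\operatorname{span}F$ used in [14, Section 4.2] to construct infinite gaps.

**Definition 4.6** *A* symmetric Young diagram *is a symmetric set $\lambda\subseteq\{1,\dots,n\}^2$ such that $(i,j)\in\lambda$, $i'\le i$ and $j'\le j$ imply $(i',j')\in\lambda$. We put $\mathcal S_\lambda:=\operatorname{span}\{E_{ij}:(i,j)\in\lambda\}$.*

Apart from their loops, these patterns are threshold graphs [3, 6].

**Theorem 4.7** *Suppose that $\mathcal L^\perp\cap\mathbb S^n_+$ and $\mathcal L\cap\mathbb S^n_+$ are faces of $\mathbb S^n_+$. Then $\mathcal L$ is gap-free if and only if $O^T\mathcal L^\perp O=\mathcal S_\lambda$ for some orthogonal matrix $O$ and some symmetric Young diagram $\lambda$. Up to congruence, there are exactly $2^n$ such gap-free subspaces.*

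**Proof.** *Sufficiency.* For the pattern $\lambda$, we have $U=\{1,\dots,r\}$ for some $r$. It has the form (4.1) with $P=\mathbb S^U$ and $Q=\{0\}$, so both recession cones are faces. In any nonempty $A\subseteq U$, the vertex of least index is adjacent to every vertex of $V$ that has a neighbour in $A$. So there is no obstruction, and Theorem 4.4 applies.

*Necessity.* By Corollary 3.5, the two recession cones are conjugate faces. After an orthogonal congruence, $\mathbb S^U\subseteq\mathcal L^\perp$ and $\mathbb S^V\subseteq\mathcal L$ for a partition $U,V$. Thus (4.1) holds with $P=\mathbb S^U$, $Q=\{0\}$ and some $M$.

Elements of $\mathcal L$ have zero $UU$ block, and elements of $\mathcal L^\perp$ have zero $VV$ block. By Lemma 2.2, the faces in Lemma 4.1 are therefore minimal for all $R$ and $T$. Theorem 3.3 gives

$$(\Pi_RM)\cap(M^\perp\Pi_T)=\{0\}\quad\text{for all }R,T.\tag{4.2}$$

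For $a\in\mathbb R^U$, define the subspace $D(a):=\{m^Ta:m\in M\}$ of $\mathbb R^V$. We claim that, for $a\neq0$ and $h\in\mathbb R^V$,

$$a\in M^\perp h\iff h\notin D(a).\tag{4.3}$$

If $h\notin D(a)$, choose $w\perp D(a)$ with $w^Th=1$. Then $aw^T\in M^\perp$ and $a=(aw^T)h$. Conversely, if $a\in M^\perp h$ and $h\in D(a)$, then $ah^T$ violates (4.2) for $R=\operatorname{span}\{a\}$ and $T=\operatorname{span}\{h\}$.

Next we show that the subspaces $D(a)$ form a chain. Suppose that $D(a')$ and $D(a'')$ are incomparable. Then $a',a''$ are linearly independent, so $a:=a'+a''\neq0$. If $h\notin D(a')\cup D(a'')$, then (4.3) puts $a'$ and $a''$ in the subspace $M^\perp h$. Hence $a\in M^\perp h$, and $h\notin D(a)$.

Therefore $D(a)\subseteq D(a')\cup D(a'')$. Being a subspace, $D(a)$ lies in one of the two, say in $D(a')$. But then $D(a'')\subseteq D(a)+D(a')=D(a')$, a contradiction.

For $D$ in this chain, the sets $R_D:=\{a:D(a)\subseteq D\}$ form a chain of subspaces of $\mathbb R^U$. Choose an orthonormal basis $\{a_i\}$ of $\mathbb R^U$ that contains a basis of each $R_D$. Choose an orthonormal basis $\{h_j\}$ of $\mathbb R^V$ that contains a basis of each $D$. We claim that

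$$M=\operatorname{span}\{a_ih_j^T:h_j\in D(a_i)\}.\tag{4.4}$$

The inclusion $\subseteq$ follows from $m=\sum_ia_i(m^Ta_i)^T$. For the converse, let $h_j\in D(a_i)$ and $m'\in M^\perp$, and put $a:=m'h_j$. If $a\neq0$, then $h_j\notin D(a)$ by (4.3). Hence $a_i\notin R_{D(a)}$, so $a_i$ is orthogonal to $R_{D(a)}$, which contains $a$. In every case $a_i^Tm'h_j=0$. Thus $a_ih_j^T\in M$, and (4.4) holds.

Order the $a_i$ so that the $D(a_i)$ decrease, and order the $h_j$ so that each $D(a_i)$ is spanned by an initial segment. In the basis consisting of the $a_i$ followed by the $h_j$, the subspace $\mathcal L^\perp$ is some $\mathcal S_\lambda$.

*The count.* A symmetric Young diagram is determined by $r=|U|$ and its off-diagonal block, which is an arbitrary Young diagram in an $r\times(n-r)$ box. This gives $\sum_r\binom nr=2^n$ diagrams.

A congruence $s\mapsto gsg^T$ between two of the subspaces $\mathcal S_\lambda$ preserves $r$ and $\mathbb R^U$. So $g$ is block upper triangular, and it maps $M$ to $g_{UU}Mg_{VV}^T$. The set $\{a:\dim D(a)\le k\}$ is a subspace whose dimension is the number of rows of length at most $k$ in the off-diagonal block. These dimensions are preserved and determine $\lambda$. Distinct diagrams therefore give noncongruent subspaces. ■

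## 5 Conclusion

Over a symmetric cone, a constraint map admits a finite duality gap exactly when some primal feasible set and some dual feasible set have the same nonzero point of least norm. The construction of [14] therefore detects every map that admits a finite gap, whether or not its complementarity partition is strict.

The criterion in Theorem 3.3 ranges over all pairs of minimal faces, and we do not claim an efficient test for general maps. For patterns it becomes a polynomial-time graph test. When both recession cones are faces of $\mathbb S^n_+$, it leaves only the symmetric Young diagrams. Our proof uses Properties 2.1, and we do not know whether the equivalence with doubly optimal points holds for all self-dual cones.
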